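\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}
\newcommand{\R}{{\mathbb R}}
\newcommand{\calU}{{\mathcal U}}
\newcommand{\calS}{{\mathcal S}}
\newcommand{\conv}{\mathop{\rm conv}}
\newcommand{\med}{\mathop{\rm med}}
\newcommand{\diag}{\mathop{\rm diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Sparse Estimation with Any Separable Convex Loss\\ in $\widetilde O(s)$ Randomized Matrix--Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many products with the data matrix and its transpose are needed to minimize a sum of convex losses of linear predictors plus a convex regularizer. We give a randomized method that, with high probability, matches the best bounded $s$-sparse vector to within $\epsilon$ using $s$ products times a polylogarithmic factor. The dimension, $1/\epsilon$, and the bounds on the data, the solution and the slopes of the losses enter only through that factor. No smoothness, strong convexity or restricted eigenvalue condition is assumed. The result covers group logistic regression, hinge and quantile losses, linear programs with a sparse optimal solution, and matrix games in which one player has a sparse optimal strategy. We prove that linear dependence on $s$ is necessary at inverse polynomial accuracy. The output need not be sparse, and we prove that requiring a sparse output can raise the number of products exponentially. The computation between products is exponential in $s$. For an explicit list of competitors and losses with a bounded number of linear pieces, the method runs in nearly linear time.
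\end{abstract}

\section{Introduction}
Sparse estimation is used when a few variables, out of very many, are expected to explain a response. Its statistical cost is known to depend mainly on the number $s$ of relevant variables. We ask whether the same is true of the number of times that an optimization method must consult the data.

We consider problems of the form
\begin{align}
\label{eq:problem}
\min_{x\in\R^n}\ \phi(x):=f(x)+g(x),\qquad f(x)=\sum_{i=1}^m \ell_i(a_i^Tx),
\end{align}
where $a_1^T,\dots,a_m^T$ are the rows of a data matrix $A\in\R^{m\times n}$, each $\ell_i:\R\to\R$ is convex, and $g:\R^n\to(-\infty,\infty]$ is closed convex. We call such a loss \emph{separable}; $g$ need not be separable. Examples are the lasso \citep{lasso}, the group lasso \citep{grouplasso}, their logistic, hinge and quantile versions, and linear programs in penalty form. We count products $Av$ and $A^Ty$. A gradient of $f$ costs two products, and $\min\{m,n\}$ products reveal all of $A$.

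Proximal gradient methods \citep{beck} use few products per step, but their iteration bounds are polynomial in a condition number or in $1/\epsilon$. \citet{shimmura} studied Newton and quasi-Newton methods that select variables in every step and need no Lipschitz constant for $\nabla f$, and they observed fast convergence for group logistic regression. Their guarantees are local and require a smooth, strongly convex loss. Their work suggests a global question. Can the number of products be made proportional to the number of selected variables, whatever the loss and the conditioning?

Existing results answer this question only under further assumptions or at low accuracy. Under restricted strong convexity and smoothness, gradient methods converge linearly up to the statistical precision \citep{agarwal}. The sparsity-dependent sketch sizes of \citet{pilanci} also involve restricted eigenvalues. Without such conditions, oblivious sketches solve sparse regression to relative error $\gamma$ with about $s\log(n)/\gamma^2$ rows, times a data-dependent factor for hinge-like losses \citep{mai}. On the $L_1$ ball, recent first-order methods reach error $\widetilde O(T^{-3})$ after $T$ queries for Euclidean-smooth objectives \citep{ouyang,loginov,martinez} and $\widetilde O(T^{-1})$ for Euclidean-Lipschitz objectives \citep{bullins}. These sketching and first-order bounds are polynomial in the inverse accuracy. For matrix games, \citet{maiti} exploit small equilibrium supports of both players in the different model of entry queries.

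We answer the question affirmatively, up to logarithmic factors. Our contributions are as follows.
\begin{enumerate}
\item[(1)] For any set of $N$ candidate vectors, a randomized method finds a convex combination that is within $\epsilon$ of the best candidate, using $\widetilde O(\log N)$ products (Theorem~\ref{thm:main}). Here $\widetilde O$ hides powers of logarithms of $1/\epsilon$, of the scale of the problem, of $\log N$ and of the inverse failure probability. No candidate has to be a minimizer of (\ref{eq:problem}).
\item[(2)] Consequently, $\widetilde O(s)$ products suffice to match the best $s$-sparse vector in a given box, where powers of $\log n$ are now also hidden (Theorem~\ref{thm:sparse}). This applies to linear programs and matrix games with no assumption on the dual solution (Corollary~\ref{cor:lp}).
\item[(3)] At inverse polynomial accuracy, $s-1$ products are necessary (Theorem~\ref{thm:lower}). Returning a good \emph{candidate}, instead of a convex combination, needs $\Omega(n/\log n)$ products even for $s=1$ (Theorem~\ref{thm:select}). Thus the existence of a sparse minimizer makes the problem easy even when that minimizer is hard to find.
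\end{enumerate}
These are bounds on access to the data, in exact real arithmetic. The method chooses the weights $y$ in $A^Ty$ freely, so it uses more than gradients of $f$. In (2) it maintains a number of candidates that is exponential in $s$, and we do not claim polynomial running time there. For an explicit list of candidates and losses such as the hinge loss, the running time is nearly linear (Corollary~\ref{cor:time}).

Three ingredients of the method are classical. Multiplicative reweighting goes back to \citet{littlestone} and, in linear programming, to \citet{clarkson}. Replacing absolute residuals of predictable sign by linear terms is the preprocessing idea of \citet{portnoy}. The estimator of $L_1$ norms is due to \citet{indyk}. What is new is a rule for how far to linearize each residual, together with a potential function that absorbs the estimation error. This allows estimates of low accuracy to produce a solution of high accuracy.

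Section~\ref{sec:background} fixes the model and two tools. Section~\ref{sec:method} describes the method and its convergence. Section~\ref{sec:sparse} treats sparse problems, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Background}
\label{sec:background}
\subsection{Access to the Data}
A method knows the functions $\ell_i$ and $g$ and the numerical bounds in the statement at hand. It may ask for $Av$ or $A^Ty$ for adaptively and randomly chosen $v$ or $y$. Each request is one \emph{product}. Other computation is not counted, except in Corollary~\ref{cor:time}. Constants in $O(\cdot)$ are absolute, logarithms are natural unless a base is shown, and $\|x\|_0$ is the number of nonzero entries of $x$.

Let $\calU\subset\R^n$ be a known set of $N\ge1$ \emph{candidates} on which $g$ is finite. Let $B$ satisfy $|a_i^Tu|\le B$ for all $i$ and all $u\in\calU$. A finite convex function is Lipschitz on bounded intervals. We let $L_i$ be a Lipschitz constant of $\ell_i$ on $[-B,B]$ and define the scale
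\begin{align}
\label{eq:scale}
\Gamma:=B\sum_{i=1}^m L_i .
\end{align}

\subsection{Convex Losses as Sums of Absolute Values}
\begin{lemma}
\label{lem:reduce}
For every $\epsilon>0$, one product suffices to construct a function
\begin{align}
\label{eq:canonical}
P(x)=\|r(x)\|_1+h(x),\qquad r(x)=Cx-b\in\R^M,
\end{align}
with the following properties. The vector $b$ and the convex function $h$ are known. A product with $C$ or $C^T$ costs one product with $A$ or $A^T$. On $\conv\calU$, we have $\|r(x)\|_1\le2\Gamma$ and $\phi\le P\le\phi+\epsilon$.
\end{lemma}
\begin{proof}
Let $\tilde\ell_i$ be the piecewise linear interpolant of $\ell_i$ on a grid $\{t_l\}$ of $[-B,B]$ with spacing $\theta$, where $\theta\sum_iL_i\le\epsilon$. Then $0\le\tilde\ell_i-\ell_i\le L_i\theta$. The slopes of $\tilde\ell_i$ are nondecreasing and lie in $[-L_i,L_i]$. If $\omega_{il}\ge0$ is half the jump in slope at $t_l$, then
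\[
\tilde\ell_i(t)=c_i+c_i't+\sum_l\omega_{il}|t-t_l|,\qquad \sum_l\omega_{il}\le L_i,
\]
for suitable $c_i,c_i'$. Put $r_{(i,l)}(x)=\omega_{il}(a_i^Tx-t_l)$ and $h(x)=g(x)+\sum_ic_i+(A^Tc')^Tx$. Then $C$ is a known matrix times $A$, and $|a_i^Tx-t_l|\le2B$ on $\conv\calU$.
\end{proof}
The number $M$ of residuals can be large, but it will not enter the number of products.

\subsection{Estimation of the $L_1$ Norm}
For $z\in\R^d$ with $d$ odd, let $\med|z|$ be the median of $|z_1|,\dots,|z_d|$.
\begin{lemma}[\citealp{indyk}]
\label{lem:cauchy}
Let $0<\gamma\le1/2$ and $0<\zeta<1$, and let $d\ge18\gamma^{-2}\log(2/\zeta)$ be odd. Let $S$ have $d$ rows and independent standard Cauchy entries. For every fixed vector $v$, with probability at least $1-\zeta$,
\begin{align}
\label{eq:cauchy}
(1-\gamma)\|v\|_1\le\med|Sv|\le(1+\gamma)\|v\|_1 .
\end{align}
\end{lemma}
\begin{proof}
For $v\ne0$, the entries of $Sv/\|v\|_1$ are independent standard Cauchy variables. Their absolute values have median $1$ and density $2/(\pi(1+t^2))\ge1/6$ on $[1/2,3/2]$. By Hoeffding's inequality, each side of (\ref{eq:cauchy}) fails with probability at most $\exp(-2d(\gamma/6)^2)$.
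\end{proof}
Estimating $P(u)$ to within $\epsilon$ in this way would take on the order of $(\Gamma/\epsilon)^2$ products. We will use the lemma only with $\gamma$ of order $1/\log(\Gamma/\epsilon)$.

\section{Reweighted Partial Linearization Method}
\label{sec:method}
We first work with (\ref{eq:canonical}), under the assumption $\|r(u)\|_1\le H$ for $u\in\calU$. Given a level $\tau$ that some candidate attains, we look for a point $x\in\conv\calU$ with $P(x)\le\tau+\epsilon$.

The method keeps weights $w=(w_u)_{u\in\calU}\ge0$. Define
\begin{align}
\label{eq:pq}
Z(w)=\sum_uw_u,\qquad p_j(w)=\sum_uw_ur_j(u),\qquad q_j(w)=\sum_uw_u|r_j(u)|,\qquad \rho_j=\frac{|p_j|}{q_j}\in[0,1],
\end{align}
with $\rho_j=0$ if $q_j=0$. Let $\sigma_j=1$ if $p_j\ge0$ and $\sigma_j=-1$ otherwise. The ratio $\rho_j$ measures how strongly the candidates agree on the sign of residual $j$. A relative change of less than $\rho_j$ in every weight cannot change the sign of $p_j$.

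For $\beta\in[0,1]^M$, define the \emph{partial linearization}
\begin{align}
\label{eq:model}
Q_\beta(x):=h(x)+\sum_j(1-\beta_j)\sigma_jr_j(x)+\sum_j\beta_j|r_j(x)|\ \le\ P(x).
\end{align}
One product gives its linear part exactly, so only the last sum must be estimated. We choose $\beta_j$ to decay exponentially in $\rho_j$.

\subsection{Procedure}
For $0<\epsilon\le H$ and $0<\delta<1$, set
\begin{align}
\label{eq:parameters}
K=\log\frac{8H}{\epsilon},\qquad \gamma=\frac1{100K},\qquad T=\Big\lceil2K\log\frac{2NH}{\epsilon}\Big\rceil,\qquad \zeta=\frac{\delta\epsilon}{17TH},
\end{align}
and let $d$ be the smallest odd integer with $d\ge18\gamma^{-2}\log(2/\zeta)$. Note that $K>2$. Algorithm~\ref{alg:main} states the method. All its random matrices are drawn independently.

\begin{algorithm}[ht]
\caption{(Reweighted Partial Linearization) input: $\calU,\tau$; output: $x$ or ``failure''}
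\label{alg:main}
Set $w_u=1$ if $h(u)\le\tau$ and $w_u=0$ otherwise. If $w=0$, report failure. Otherwise, do the following for $k=1,\dots,T+1$.
\begin{enumerate}
\item (Testing $x$) Put $x^{(k)}=\sum_uw_uu/Z(w)$ and compute $r(x^{(k)})=p/Z(w)$. If $P(x^{(k)})\le\tau+\epsilon$, return $x^{(k)}$. Otherwise, if $k=T+1$, report failure.
\item (Obtaining $\beta$) Draw a $d\times N$ standard Cauchy matrix $(\xi_{lu})$ and compute
\[
z^{l}=\sum_u\xi_{lu}w_ur(u)=C\Big(\sum_u\xi_{lu}w_uu\Big)-\Big(\sum_u\xi_{lu}w_u\Big)b,\qquad l=1,\dots,d.
\]
Let $\hat q_j$ be the median of $|z^1_j|,\dots,|z^d_j|$, and put
\[
\beta_j=\min\big\{1,\ \exp(2-K|p_j|/\hat q_j)\big\}\qquad(\beta_j=1\text{ if }\hat q_j=0).
\]
\item (Obtaining the model) Draw a $d\times M$ standard Cauchy matrix $S$ and form
\[
\widehat Q(x)=h(x)+\sum_j(1-\beta_j)\sigma_jr_j(x)+\frac{\med|S\diag(\beta)r(x)|}{1+\gamma}.
\]
\item (Updating $w$) Multiply $w_u$ by $1-1/K$ for every $u$ with $\widehat Q(u)>\tau$.
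\end{enumerate}
\end{algorithm}

\subsection{Efficiency}
\label{sec:efficiency}
Steps 1 and 2 use $d+1$ products with $C$. Step 3 uses $d+1$ products with $C^T$: one for the linear part and $d$ for the matrix $S\diag(\beta)C$. After that, $\widehat Q$ can be evaluated at every candidate without further access to the data. Put
\[
\Lambda_H=\log\frac{8H\log(3N)}{\epsilon\delta}.
\]
Then $K\le\Lambda_H$, $T=O(\Lambda_H(\log N+\Lambda_H))$, $\log(2/\zeta)=O(\Lambda_H)$ and $d=O(\Lambda_H^3)$. Hence Algorithm~\ref{alg:main} uses $O(\Lambda_H^4(\log N+\Lambda_H))$ products.

\subsection{Convergence}
We use the potential $\Psi=F+G$, where
\begin{align}
\label{eq:potential}
F(w)=\sum_j|p_j|+\sum_uw_u(h(u)-\tau),\qquad G(w)=\frac1K\sum_jq_je^{-K\rho_j}.
\end{align}
The term $F$ bounds the excess of $P$ over $\tau$ at the weighted mean, multiplied by $Z(w)$. The term $G$ is of the same order as the total weighted error of $\widehat Q$. The next proposition shows that lowering the weights of the candidates rejected by the model contracts the sum of the two terms.

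\begin{proposition}
\label{prop:step}
Let $0\le w'\le w$ and $w^+=(1-\frac1K)w+\frac1Kw'$. Define $\rho_j$ and $\sigma_j$ from $w$, and suppose that $\min\{1,e^{1-K\rho_j}\}\le\beta_j\le1$ for all $j$. Then
\[
\Psi(w^+)\le\Big(1-\frac1K\Big)\Psi(w)+\frac1K\Big[\sum_uw'_u\big(Q_\beta(u)-\tau\big)+e^{-K}HZ(w)\Big].
\]
\end{proposition}

\begin{theorem}
\label{thm:level}
Suppose that $\|r(u)\|_1\le H$ on $\calU$ and that $P(u^*)\le\tau$ for some $u^*\in\calU$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} returns $x\in\conv\calU$ with $P(x)\le\tau+\epsilon$.
\end{theorem}

The proofs are in Appendices~\ref{app:step} and~\ref{app:level}. Bisection on $\tau$ now gives the main result for problem (\ref{eq:problem}).

\begin{theorem}
\label{thm:main}
Let $\calU$ be a set of $N$ candidates with scale $\Gamma$ as in (\ref{eq:scale}). Let $0<\epsilon\le\Gamma$, $0<\delta<1$ and $\Lambda=\log\frac{8\Gamma\log(3N)}{\epsilon\delta}$. There is a randomized method that uses
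\[
O\big(\Lambda^5(\log N+\Lambda)\big)
\]
products and returns $x\in\conv\calU$ such that $\phi(x)\le\min_{u\in\calU}\phi(u)+\epsilon$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:reduce} with $\epsilon'=\epsilon/3$, and put $H=2\Gamma$ and $P^*=\min_\calU P$. We maintain numbers $\tau_-,\tau_+$ and a point $x$ such that $\tau_-\le P^*$ and $P(x)\le\tau_++\epsilon'$. Initially, $x$ minimizes $h$ on $\calU$, $\tau_-=h(x)$ and $\tau_+=h(x)+H$.

Repeat the following $J=\lceil\log_2(H/\epsilon')\rceil$ times. Run Algorithm~\ref{alg:main} at $\tau=(\tau_-+\tau_+)/2$ with accuracy $\epsilon'$ and failure probability $\delta/J$. If it returns a point, replace $x$ by that point and set $\tau_+=\tau$. Otherwise set $\tau_-=\tau$. By Theorem~\ref{thm:level}, both conditions hold throughout with probability at least $1-\delta$. At the end $\tau_+-\tau_-\le\epsilon'$, so
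\[
\phi(x)\le P(x)\le P^*+2\epsilon'\le\min_{\calU}\phi+3\epsilon'.
\]
The number of products follows from Section~\ref{sec:efficiency} and $J=O(\Lambda)$.
\end{proof}

The number of observations enters only through $\Gamma$. For an average of $1$-Lipschitz losses, $\Gamma=B$ and the bound is independent of $m$.

When the candidates are listed explicitly, the method is also fast. We count arithmetic operations, comparisons, exponentials and Cauchy samples at unit cost.

\begin{corollary}
\label{cor:time}
In Theorem~\ref{thm:main}, suppose that each $\ell_i$ is piecewise linear with $O(1)$ pieces. Let $D$ be $m+n+N$ plus the number of nonzero entries of $A$ and of all the candidates. Then the method takes $O(D\Lambda^5(\log N+\Lambda))$ operations. In addition, it evaluates $g$ once per candidate and once per iteration.
\end{corollary}
\begin{proof}
In Lemma~\ref{lem:reduce}, use the breakpoints of $\ell_i$ in $[-B,B]$ in place of the grid. Then $M=O(m)$, and a product with $C$ or $C^T$ takes $O(D)$ operations. Since medians can be found in linear time, each step of Algorithm~\ref{alg:main} takes $O(dD)$ operations.
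\end{proof}
By comparison, evaluating the candidates one at a time takes $N$ products with $A$.

\section{Sparse Estimation}
\label{sec:sparse}
For $1\le s\le n$ and $R>0$, let $\calS_{s,R}=\{x\in\R^n\mid\|x\|_0\le s,\ \|x\|_\infty\le R\}$.

\begin{theorem}
\label{thm:sparse}
Suppose that all entries of $A$ have absolute value at most $\alpha$ and that $g$ is finite at some point of $\calS_{s,R}$. Define $\Gamma$ by (\ref{eq:scale}) with $B=\alpha sR$. For $0<\epsilon\le\Gamma$ and $0<\delta<1$, there is a randomized method that uses
\[
O\Big(s\log^6\frac{8n\Gamma}{\epsilon\delta}\Big)
\]
products and returns $x\in\conv\calS_{s,R}$ such that, with probability at least $1-\delta$,
\[
\phi(x)\le\min_{u\in\calS_{s,R}}\phi(u)+\epsilon .
\]
In particular, $x$ is then $\epsilon$-optimal for (\ref{eq:problem}) whenever some minimizer lies in $\calS_{s,R}$.
\end{theorem}
\begin{proof}
For each set of $s$ coordinates, divide the corresponding cube $[-R,R]^s$ into $\lceil4\Gamma/\epsilon\rceil^s$ equal closed cubes. In each small cube on which $g$ is not identically $\infty$, choose a minimizer of $g$; one exists because $g$ is closed. These points form $\calU$, and choosing them needs no product. We have $N\le(5n\Gamma/\epsilon)^s$.

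Let $z\in\calS_{s,R}$ have $g(z)<\infty$, and let $u$ be the candidate of a cube containing $z$. The side of the cube is at most $R\epsilon/(2\Gamma)$, so $|a_i^T(u-z)|\le B\epsilon/(2\Gamma)$ for every $i$. Hence $f(u)\le f(z)+\epsilon/2$, and also $g(u)\le g(z)$. Now apply Theorem~\ref{thm:main} with accuracy $\epsilon/2$. With $\Lambda'=\log(8n\Gamma/(\epsilon\delta))$, we have $\log N\le s\Lambda'$ and $\Lambda=O(\Lambda')$.
\end{proof}

If $\phi$ is $\mu$-strongly convex and its minimizer $x^*$ lies in $\calS_{s,R}$, the output satisfies $\|x-x^*\|_2\le\sqrt{2\epsilon/\mu}$. So the number of products needed to enter a given neighborhood of $x^*$, such as the region where a Newton method converges quickly, depends only polylogarithmically on $\mu$ and on the radius.

\subsection{Group Logistic Regression}
Consider the model used in the experiments of \citet{shimmura}, written without an intercept:
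\[
\phi(x)=\frac1m\sum_{i=1}^m\log\big(1+e^{-y_ia_i^Tx}\big)+\lambda\sum_{j=1}^J\|x_{I_j}\|_2 .
\]
Here $y_i=\pm1$, the groups $I_j$ partition the variables, the entries of $A$ lie in $[-1,1]$, and $0<\lambda\le1$. Every minimizer satisfies $\lambda\|x^*\|_\infty\le\phi(0)<1$. We may therefore take $R=1/\lambda$, $L_i=1/m$ and $\Gamma=s/\lambda$. If some minimizer has at most $s$ nonzero entries, then for $\epsilon\le1$ Theorem~\ref{thm:sparse} gives an $\epsilon$-optimal point with
\[
O\Big(s\log^6\frac{8n}{\lambda\epsilon\delta}\Big)
\]
products. This holds for every sample size and every correlation among the features. The same bound holds for the hinge loss.

\subsection{Linear Programs and Matrix Games}
\begin{corollary}
\label{cor:lp}
Let $A\in[-1,1]^{m\times n}$ and $0<\epsilon,\delta<1$. Each of the following can be done with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Let $R\ge1$, $b\in\R^m$, $c\in[-1,1]^n$ and a closed convex set $X$ be known. Suppose that $\min\{c^Tx\mid Ax\le b,\ x\in X\}$ is attained at some $x^*\in\calS_{s,R}$. With $O(s\log^6\frac{8mnR}{\epsilon\delta})$ products, we can find $x\in X$ such that $c^Tx\le c^Tx^*+\epsilon$ and $\sum_i\max\{a_i^Tx-b_i,0\}\le\epsilon$.
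\item[(b)] Suppose that the minimum $v$ of $\max_i(Ax)_i$ over probability vectors $x$ is attained at a vector with at most $s$ nonzero entries. With $O(s\log^6\frac{8mn}{\epsilon\delta})$ products, we can find a probability vector $x$ with $\max_i(Ax)_i\le v+\epsilon$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Apply Theorem~\ref{thm:sparse} with $\ell_i(t)=(3sR/\epsilon)\max\{t-b_i,0\}$, and with $g(x)=c^Tx$ on $X$ and $g=\infty$ elsewhere. Then $\Gamma=3ms^2R^2/\epsilon$, and the output satisfies $x\in X$ and $f(x)+c^Tx\le c^Tx^*+\epsilon$. Since $f\ge0$, the bound on $c^Tx$ follows. Since $x,x^*\in\conv\calS_{s,R}$, we also get $f(x)\le2sR+\epsilon\le3sR$, which is the bound on the violation.

(b) Apply (a) to the problem of minimizing $t$ subject to $(Ax)_i\le t$ for all $i$, with $x$ a probability vector and $t\in[-1,1]$. Use sparsity $s+1$, $R=1$ and accuracy $\epsilon/2$.
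\end{proof}
In (b), every optimal strategy of the opponent may have full support.

\section{Lower Bounds}
\label{sec:lower}
The factor $s$ in Theorem~\ref{thm:sparse} cannot be improved. \citet{braverman} proved a nearly linear lower bound in the dimension for linear systems. We adapt their idea of conditioning a Gaussian matrix on the answers and examining its smallest singular value.

\begin{theorem}
\label{thm:lower}
Let $3\le s\le n$, $m=s$, $R=20s^{3/2}$ and $\phi(x)=\|Ax-e_1\|_1$. Consider the matrices $A$ with entries in $[-5s,5s]$ for which $\phi$ vanishes at a point of $\calS_{s,R}$. Suppose that a randomized method uses at most $T$ products and, for each such matrix, returns $x$ with $\phi(x)\le1/(40s^2)$ with probability at least $1/2$. Then $T\ge s-1$.
\end{theorem}

The output of our method is a convex combination of candidates. The next theorem shows that this freedom is essential.

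\begin{theorem}
\label{thm:select}
Let $m=n\ge2$, $\theta=1+\sqrt{2\log(20n^2)}$ and $f(x)=\sum_i\max\{-a_i^Tx,0\}$. Let $g$ be $0$ on probability vectors and $\infty$ elsewhere. Consider the matrices $A$ with entries in $[-2\theta,2\theta]$ for which $\phi(e_j)=0$ for some $j$. Suppose that a randomized method uses at most $T$ products and, for each such matrix, returns a $1$-sparse $x$ with $\phi(x)\le1/2$ with probability at least $1/2$. Then $T\ge n/(90\theta^2)-1$.
\end{theorem}

The proofs are in Appendices~\ref{app:lower} and~\ref{app:select}. On the instances of Theorem~\ref{thm:select}, Theorem~\ref{thm:sparse} finds a point with $\phi(x)\le1/n$ using $O(\log^6n)$ products. Therefore Theorem~\ref{thm:main} cannot be obtained by any procedure that estimates the losses of the candidates and selects the best one.

\section{Conclusions}
\label{sec:conclusion}
For every separable convex loss and every closed convex regularizer, the number of products needed to match the best bounded $s$-sparse vector is at most $s$ times a polylogarithmic factor, even at high accuracy. The dependence on $s$ is optimal in the worst case. The method linearizes each residual according to how strongly the candidates agree on its sign, and it needs only rough estimates of the remaining terms.

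Three questions are left open. We do not know whether the bound of Theorem~\ref{thm:sparse} can be attained in polynomial time. We also do not know whether it can be attained, for all separable losses, from subgradients of $f$ alone, or whether it extends to nonseparable losses such as those of semidefinite programming. We have not tried to optimize the power of the logarithm.

\appendix
\section{Proof of Proposition~\ref{prop:step}}
\label{app:step}
For $|p|\le q$, define
\[
\psi(p,q):=\int_0^\infty\max\{|p|,tq\}\,Ke^{-Kt}\,dt .
\]
Then $\psi(0,0)=0$, and $\psi(p,q)=|p|+\frac qKe^{-K|p|/q}$ for $q>0$. Hence
\begin{align}
\label{eq:psisum}
\Psi(w)=\sum_j\psi(p_j(w),q_j(w))+\sum_uw_u(h(u)-\tau).
\end{align}
Fix $j$ and omit it from the notation. Write $(p,q)$, $(p',q')$ and $(p^+,q^+)$ for the values at $w$, $w'$ and $w^+$, and put $\eta=1/K$. We claim that
\begin{align}
\label{eq:row}
\psi(p^+,q^+)\le(1-\eta)\psi(p,q)+\eta\big[(1-\beta)\sigma p'+\beta q'+e^{-K}q\big].
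\end{align}
If $q=0$, all terms vanish, so let $q>0$. By linearity, $(p^+,q^+)=(1-\eta)(p,q)+\eta(p',q')$. Since $0\le w'\le w$, we have
\[
|p'|\le q'\le q,\qquad q^+\le q,\qquad |p-p'|\le q-q'\le q .
\]

First let $0\le t\le\rho-\eta$. Then $\sigma p^+\ge|p|-\eta q\ge tq\ge tq^+\ge0$, and also $|p|\ge tq$. Therefore
\begin{align}
\label{eq:linearcase}
\max\{|p^+|,tq^+\}=\sigma p^+=(1-\eta)\max\{|p|,tq\}+\eta\sigma p'.
\end{align}
For every other $t\ge0$, we use convexity of the maximum and $|p'|\le q'\le q$ to obtain
\begin{align}
\label{eq:convexcase}
\max\{|p^+|,tq^+\}\le(1-\eta)\max\{|p|,tq\}+\eta\big[q'+\max\{t-1,0\}\,q\big].
\end{align}
Under the density $Ke^{-Kt}$, the second range of $t$ has probability $\beta_0=\min\{1,e^{1-K\rho}\}$, and the mean of $\max\{t-1,0\}$ is $e^{-K}/K\le e^{-K}$. Integrating (\ref{eq:linearcase}) and (\ref{eq:convexcase}) gives (\ref{eq:row}) with $\beta_0$ in place of $\beta$. Since $\sigma p'\le q'$ and $\beta\ge\beta_0$, (\ref{eq:row}) follows.

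Now sum (\ref{eq:row}) over $j$ and use (\ref{eq:psisum}), whose last term is linear in $w$. The proposition follows from $\sum_jq_j\le HZ(w)$ and the identity
\[
\sum_j\big[(1-\beta_j)\sigma_jp_j'+\beta_jq_j'\big]+\sum_uw_u'(h(u)-\tau)=\sum_uw_u'\big(Q_\beta(u)-\tau\big).
\]
\qed

\section{Proof of Theorem~\ref{thm:level}}
\label{app:level}
Any returned point has the required property by Step 1. Since $h(u^*)\le P(u^*)\le\tau$, the initial weight of $u^*$ is $1$. It remains to bound the probability of failure at $k=T+1$.

Consider an iteration that reaches Step 2 with weights $w$, and write $Z=Z(w)$. The test in Step 1 was not passed, so convexity of $h$ gives
\begin{align}
\label{eq:Flarge}
F(w)\ge Z\big(P(x^{(k)})-\tau\big)>\epsilon Z .
\end{align}

\paragraph{Estimation errors.}
Call residual $j$ \emph{bad} if $|\hat q_j-q_j|>\gamma q_j$. Call candidate $u$ \emph{bad} if (\ref{eq:cauchy}) fails for the matrix $S$ of Step 3 and $v=\diag(\beta)r(u)$. The vector $(w_ur_j(u))_u$ has $L_1$ norm $q_j$ and is fixed before $(\xi_{lu})$ is drawn. Likewise, $\beta$ is fixed before $S$ is drawn. By Lemma~\ref{lem:cauchy}, given the earlier iterations, each residual and each candidate is bad with probability at most $\zeta$. Thus
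\[
E:=3\sum_{j\ \rm bad}q_j+H\sum_{u\ \rm bad}w_u
\]
has conditional expectation at most $4\zeta HZ$.

Call the iteration \emph{regular} if $E\le\epsilon Z/4$ and $u^*$ is not bad. By Markov's inequality, it fails to be regular with conditional probability at most $16\zeta H/\epsilon+\zeta\le\delta/T$. At most $T$ iterations reach Step 2, so all of them are regular with probability at least $1-\delta$. We assume this from now on.

In a regular iteration, $\widehat Q(u^*)\le Q_\beta(u^*)\le P(u^*)\le\tau$. Hence the weight of $u^*$ stays equal to $1$, and $Z\ge1$ throughout.

\paragraph{Contraction.}
If $j$ is not bad and $q_j>0$, then $\big||p_j|/\hat q_j-\rho_j\big|\le\gamma/(1-\gamma)\le1/K$. Therefore
\begin{align}
\label{eq:beta}
\min\{1,e^{1-K\rho_j}\}\le\beta_j\le e^{3-K\rho_j}.
\end{align}
If $q_j=0$, then $\beta_j=1$ and $\rho_j=0$, so (\ref{eq:beta}) holds as well. Let $\tilde\beta_j=1$ for bad $j$ and $\tilde\beta_j=\beta_j$ otherwise. Then $\tilde\beta$ satisfies the hypothesis of Proposition~\ref{prop:step}, and
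\begin{align}
\label{eq:tilde}
Q_{\tilde\beta}(u)\le Q_\beta(u)+2\sum_{j\ \rm bad}|r_j(u)| .
\end{align}

Let $w'_u=w_u$ if $\widehat Q(u)\le\tau$ and $w_u'=0$ otherwise. Step 4 replaces $w$ by $w^+=(1-\frac1K)w+\frac1Kw'$. If $u$ is not bad, then $(1-\gamma)/(1+\gamma)\ge1-2\gamma$ gives
\[
Q_\beta(u)\le\widehat Q(u)+2\gamma\sum_j\beta_j|r_j(u)|.
\]
For every $u$, we have $Q_\beta(u)\le\widehat Q(u)+H$, because the median is nonnegative. Combining these two bounds with (\ref{eq:tilde}), and then using (\ref{eq:beta}) and $2\gamma\beta_j\le1$, we obtain
\begin{align*}
\sum_uw'_u\big(Q_{\tilde\beta}(u)-\tau\big)
&\le2\gamma\sum_j\beta_jq_j+2\sum_{j\ \rm bad}q_j+H\sum_{u\ \rm bad}w_u\\
&\le2\gamma e^3K\,G(w)+E\ \le\ \frac12G(w)+\frac{\epsilon Z}{4}.
\end{align*}
The last step uses $2e^3/100<1/2$. Moreover, $e^{-K}HZ=\epsilon Z/8$. By (\ref{eq:Flarge}), the bracket in Proposition~\ref{prop:step} is therefore at most $\frac12G(w)+\frac12F(w)$. It follows that
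\[
\Psi(w^+)\le\Big(1-\frac1{2K}\Big)\Psi(w).
\]

\paragraph{Termination.}
Initially, only candidates with $h(u)\le\tau$ have positive weight, so $\Psi\le(1+1/K)\sum_jq_j\le2NH$. Suppose that the algorithm reports failure at $k=T+1$. Then (\ref{eq:Flarge}) also holds for the final weights $w$, and
\[
\epsilon\le\epsilon Z(w)<F(w)\le\Psi(w)\le2NHe^{-T/(2K)}\le\epsilon .
\]
This is a contradiction. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
We first record a standard fact, which is also used in Appendix~\ref{app:select}. Let a deterministic method query $A=A_0+W$, where $A_0$ is fixed and $W$ has independent standard Gaussian entries. Let $V$ be the span of the vectors $v$ in its queries $Av$, and let $Y$ be the span of the vectors $y$ in its queries $A^Ty$. Write $\Pi_V$ for the orthogonal projection onto $V$. The answers reveal exactly
\[
\mathcal P(A):=A-\Pi_{Y^\perp}A\Pi_{V^\perp},
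\]
and $\mathcal P$ is an orthogonal projection for the Frobenius inner product. After successive orthonormalization, the answers are scalar measurements along adaptively chosen orthonormal directions. Given the past, each carries fresh standard Gaussian noise. This has two consequences.
\begin{enumerate}
\item[(G1)] Given all the answers, $\Pi_{Y^\perp}W\Pi_{V^\perp}$ is distributed as $\Pi_{Y^\perp}W'\Pi_{V^\perp}$ for a fresh Gaussian matrix $W'$.
\item[(G2)] By the chain rule, the relative entropy of the law of the answers under $A_0$ with respect to their law under $A_0+\Delta$ is $\frac12\mathbb E\|\mathcal P(\Delta)\|_F^2$, where the expectation is under $A_0$.
\end{enumerate}

By adding zero columns, we may assume $n=s$. Let $A$ be a standard Gaussian $s\times s$ matrix with smallest singular value $\sigma_{\min}$. If $\|Az\|_2\le t$ for a unit vector $z$, then some column lies within $t\sqrt s$ of the span of the others. Each such distance is the absolute value of a standard Gaussian variable, so
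\begin{align}
\label{eq:smin}
\Pr(\sigma_{\min}\le t)\le s^{3/2}t .
\end{align}
Thus $\|A^{-1}e_1\|_2\le R$ except with probability $1/20$. By Markov's inequality, $\|A\|_F\le5s$ except with probability $1/25$. Hence, with $\epsilon=1/(40s^2)$, the method attains $\phi(x)\le\epsilon$ with probability at least $0.45$ on this random matrix. We fix its random seed so that this remains true.

Suppose that $T\le s-2$. Append the query $Ax$, where $x$ is the output. Then append the query $A^T(Av)$ for every answer $Av$. Now $AV\subset Y$ and $\dim Y\le s-1$. Append further queries with $A^T$ until $\dim Y=s-1$. The answers determine a unit vector $y\perp Y$ and a unit vector $z$ with $\Pi_YAz=0$. Since $AV\subset Y$,
\[
\sigma_{\min}\le\|Az\|_2=|y^TAz|=|y^TA\Pi_{V^\perp}z| .
\]
By (G1), given the answers, $y^TA\Pi_{V^\perp}z$ is a centered Gaussian variable of variance at most $1$. For $0<t\le1$, the conditional probability of $\sigma_{\min}\le t$ is therefore at least $t/2$.

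Fix $D\ge1$ and put $t=\epsilon/D$. The event $\mathcal E=\{\phi(x)\le\epsilon,\ \|x\|_2\le D\}$ is determined by the answers. Let $u$ be a unit left singular vector for $\sigma_{\min}$. On $\mathcal E\cap\{\sigma_{\min}\le t\}$,
\[
|u_1|\le|u^T(Ax-e_1)|+|u^TAx|\le2\epsilon .
\]
By rotation invariance, $u$ is uniform on the sphere, up to sign, and independent of $\sigma_{\min}$. For $s\ge3$, a coordinate of a uniform unit vector has density at most $\sqrt{s/(2\pi)}$. Hence $\Pr(|u_1|\le2\epsilon)\le2\epsilon\sqrt s$. Together with (\ref{eq:smin}), this gives
\[
\frac t2\Pr(\mathcal E)\le s^{3/2}t\cdot2\epsilon\sqrt s .
\]
So $\Pr(\mathcal E)\le4s^2\epsilon=0.1$. Letting $D\to\infty$ contradicts the bound $0.45$. \qed

\section{Proof of Theorem~\ref{thm:select}}
\label{app:select}
Let $W$ be a standard Gaussian $n\times n$ matrix, and let $I_1,\dots,I_n$ be independent uniform elements of $\{1,\dots,n\}$, independent of $W$. For $j=0,1,\dots,n$, let $\mathbb P_j$ denote the model
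\[
A=\theta\mathbf 1\mathbf 1^T+W-2\theta\sum_{1\le l\le n,\ l\ne j}e_{I_l}e_l^T .
\]
With probability at least $0.9$, all entries of $W$ have absolute value at most $\theta-1$. For $j\ge1$, on this event $A$ has entries in $[-2\theta,2\theta]$, $\phi(e_j)=0$, and $\phi(e_l)\ge1$ for $l\ne j$. So under $\mathbb P_j$ the method returns $e_j$ with probability at least $0.45$. We fix its seed so that this remains true on average over $j=1,\dots,n$, and we append the query $Ax$ for its output $x$.

Put $\kappa=10(T+1)/n$. We may assume $\kappa<1$, since otherwise there is nothing to prove. Let $\mathcal E_j$ be the event that $\|\Pi_Ve_j\|_2^2>\kappa$ at the end of the run. It occurs whenever $x=e_j$. Since $\sum_j\|\Pi_Ve_j\|_2^2\le T+1$, at most $n/10$ of these events occur in any run. Hence
\begin{align}
\label{eq:gap}
\frac1n\sum_{j=1}^n\big(\mathbb P_j(\mathcal E_j)-\mathbb P_0(\mathcal E_j)\big)\ge0.35 .
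\end{align}

Fix $j$, and stop the method just before any query that would make $\|\Pi_Ve_j\|_2^2$ exceed $\kappa$. The stopped run determines $\mathcal E_j$. From here on, $V$, $Y$ and $\mathcal P$ refer to the stopped run. Given $I_1,\dots,I_n$, the means of $A$ under $\mathbb P_0$ and $\mathbb P_j$ differ by $\Delta=-2\theta e_{I_j}e_j^T$, and
\[
\|\mathcal P(\Delta)\|_F^2=4\theta^2\Big[1-\big(1-\|\Pi_Ye_{I_j}\|_2^2\big)\big(1-\|\Pi_Ve_j\|_2^2\big)\Big]\le4\theta^2\big(\|\Pi_Ye_{I_j}\|_2^2+\kappa\big).
\]
Under $\mathbb P_j$, the index $I_j$ is independent of the run, so $\mathbb E\|\Pi_Ye_{I_j}\|_2^2\le T/n$. Apply (G2) conditionally on the indices and use convexity of relative entropy. The relative entropy of the stopped run under $\mathbb P_j$ with respect to that under $\mathbb P_0$ is then at most $2\theta^2(T/n+\kappa)\le22\theta^2(T+1)/n$. Pinsker's inequality gives
\[
\mathbb P_j(\mathcal E_j)-\mathbb P_0(\mathcal E_j)\le\theta\sqrt{11(T+1)/n}.
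\]
Comparing with (\ref{eq:gap}), we obtain $T+1\ge0.35^2n/(11\theta^2)\ge n/(90\theta^2)$. \qed

\end{document}
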